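# A SHORT PROOF OF THE MSMR BOUNDS ON REGRET, SWITCHING COST AND MARGINAL LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MSMR algorithms for multi-armed bandits (MAB) and combinatorial multi-armed bandits (CMAB) reduce switching by repeating each optimistic choice for a block of rounds. Their main guarantee over horizon $n$ is $\mathcal O(\log n)$ regret, $\mathcal O((\log n)^{1-\varepsilon})$ switching cost and $\mathcal O((\log n)^\varepsilon+\lambda(\log n)^{1-\varepsilon})$ marginal loss. We give one short proof for both settings. Each block is viewed as an interval on the sample counter of its least-sampled base arm. The total length of these intervals bounds the regret, and their number bounds the switching cost. The only cited tool is Hoeffding's inequality. The proof also lowers the leading constants and improves the marginal loss to $\mathcal O(1+\lambda(\log n)^{1-\varepsilon})$.

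## 1 INTRODUCTION

In a stochastic bandit problem, an agent learns which action is best while paying for every inferior action it tries. UCB [3] and its combinatorial version CUCB [4] keep this payment logarithmic in the horizon, but they may change action in any round. The MSMR algorithms [2] are designed for applications in which such changes are costly. After a concentrated initial exploration, they keep each choice for about $\tau^\varepsilon$ rounds, where $\tau$ is the smallest sample count among the chosen base arms.

The main theorem of [2], Theorem 5.8, combines four bounds on regret and switching cost, Theorems 5.2–5.5. Each of the four is proved through three sampling stages, and the initial exploration needs two further arguments. We show that none of these divisions is needed.

Table 1: Comparison of the two proofs.

| Task | Proof in [2] | This paper |
|---|---|---|
| MAB and CMAB | Separate analyses | One analysis |
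| Initial exploration | Separate probability estimates | Blocks of length one |
| Regret | Three stages, counters indexed by super arms, summation by parts | Total length of disjoint intervals |
| Switching cost | Three stages and an induction on a recurrence | One telescoping inequality |
| Leading regret constant (MAB, CMAB) | 8, 6 | 6, 5 |

Our contributions are as follows.

- We prove the main theorem for all parameter values from one deterministic lemma. The bounds hold in expectation with no exceptional event, and they account for the rounding of block lengths.
- We recover the explicit formulas of Theorems 5.2, 5.4 and 5.5 of [2]. We recover that of Theorem 5.3 beyond an explicit horizon, and show by a counterexample that some such restriction is necessary.
- We state precisely two conditions on which the original argument also relies: a unique best action for the switching bound, and a comparison between super arms for the initial exploration. Neither can be omitted.

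## 2 RELATED WORKS

**Optimistic Analyses:** Our union bound over sample counts comes from Auer et al. [3]. The optimism inequality for CMAB, the idea of charging a play to one base arm, and the integral form of the regret bound come from Chen et al. [4, 5]. Perrault et al. [9] give related counting lemmas for counters that advance one round at a time. Treating underestimation and overestimation separately is textbook practice [8]. Krishnamurthy [7] likewise reduces several optimistic analyses to concentration followed by a deterministic argument, without blocks or switching costs.

**Phased Bandits and Switching Cost:** Block allocation with logarithmic regret and $o(\log n)$ switches goes back to Agrawal et al. [1]. Later block schemes include UCB2 [3] and that of Srivastava et al. [10], which makes $\mathcal O(\log\log n)$ expected transitions. Bounding the switches by twice the number of suboptimal blocks is standard, and is also done in [2].

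We know of no analysis of MSMR other than [2]. Our contribution is to apply the classical layer-cake identity to intervals of the actual sample counters, which removes the sampling stages, and to count the same intervals with a potential.

## 3 PROBLEM SETUP

**Regret.** There are $K$ base arms and $n\ge2$ rounds. The outcome vectors lie in $[0,1]^K$ and are i.i.d. across rounds, with mean $\boldsymbol\mu$. In round $t$ the agent plays a feasible super arm $S_t$ of $m$ base arms and observes their outcomes. The expected reward is $r_{\boldsymbol\mu}(S_t)\ge0$. Fix an optimal super arm $S_*$, with expected reward $\mathrm{opt}$. For $\alpha,\beta\in(0,1]$, define the gap $\Delta(S)=\max\{0,\alpha\,\mathrm{opt}-r_{\boldsymbol\mu}(S)\}$. Then

$$Reg(n)=n\alpha\beta\,\mathrm{opt}-\mathbb E\sum_{t=1}^n r_{\boldsymbol\mu}(S_t)\le\mathbb E\sum_{t=1}^n\Delta(S_t).$$

Let $\mathcal B$ be the set of base arms that belong to some super arm of positive gap. For $i\in\mathcal B$, let $\Delta^i_{\min}$ and $\Delta^i_{\max}$ be the smallest and largest such gaps. Let $\Delta_{\max}$ be the largest gap overall.

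As in [2, 5], $r_{\boldsymbol u}(S)$ is nondecreasing in $\boldsymbol u$, and it changes by at most $f(w)$ when the coordinates in $S$ change by at most $w$. Here $f$ is continuous and strictly increasing, with $f(0)=0$. Passing through the coordinatewise maximum of $\boldsymbol u$ and $\boldsymbol v$ gives, for $w\ge0$,

$$u_i\le v_i+w\ \text{ for all }i\in S\quad\Longrightarrow\quad r_{\boldsymbol u}(S)\le r_{\boldsymbol v}(S)+f(w).\tag{1}$$

The smoothness assumption of [2] has a further clause, which bounds $r_{\boldsymbol u}(S)-r_{\boldsymbol u}(S')$ by $f(\min_{i\in S}\max_{j\in S'}|u_i-u_j|)$. In its place we assume only

$$\mathrm{opt}-r_{\boldsymbol\mu}(S)\le f\big(1-\min_{i\in S}\mu_i\big)\quad\text{for all }S.\tag{2}$$

That clause implies (2): at the all-ones vector it gives $\mathrm{opt}\le r_{\boldsymbol1}(S_*)\le r_{\boldsymbol1}(S)$, and (1) then applies.

MAB is the case $m=1$, $r_{\boldsymbol u}(\{i\})=u_i$, $f(x)=x$ and $\alpha=\beta=1$. There (1) and (2) hold automatically, and we write $\Delta_i=\Delta(\{i\})$.

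**Switching Cost.** The switching cost is $C(n)=\mathbb E\sum_{t<n}\mathbb I(S_t\ne S_{t+1})$.

**Upper Confidence Bound.** Let $T_i$ and $\hat\mu_i$ be the sample count and empirical mean of arm $i$ before round $t$, with $\hat\mu_i=1$ if $T_i=0$. The index is $\bar\mu_i=\hat\mu_i+\sqrt{c\ln t/T_i}$, where $c=2$ for MAB and $c=3/2$ for CMAB. Capping the index at 1 does not affect the proof. The sampling threshold $\ell$ of [2] and our threshold $h$ are

$$\ell(x)=\frac{4c\ln n}{f^{-1}(x)^2},\qquad h(x)=\frac{(2c+2)\ln n}{f^{-1}(x)^2}\le\frac56\,\ell(x).$$

By (2), every gap is at most $f(1)$. Hence $\ell\ge6\ln n$ and $h>1$ at every positive gap. For $i\in\mathcal B$, put $\ell_i(x)=\ell(\max\{x,\Delta^i_{\min}\})$ and $h_i(x)=h(\max\{x,\Delta^i_{\min}\})$.

**Marginal Loss.** For $\lambda\ge0$, the marginal loss is

$$R(\lambda,n)=Reg(n)-Reg^{opt}(n)+\lambda\big(C(n)-C^{opt}(n)\big).$$

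We use the benchmarks fixed in Appendix G of [2]. Thus $C^{opt}(n)=K$, and $Reg^{opt}(n)$ is the classical upper bound for UCB or CUCB. The latter equals a nonnegative constant plus

$$L(n)=\sum_{i\in\mathcal B}\int_0^{\Delta^i_{\max}}\ell_i(x)\,dx=\sum_{i\in\mathcal B}\Big(\Delta^i_{\min}\,\ell(\Delta^i_{\min})+\int_{\Delta^i_{\min}}^{\Delta^i_{\max}}\ell(x)\,dx\Big).$$

## 4 ALGORITHMS

We recall MSMR-CUCB and MSMR-UCB, which are Algorithms 1 and 2 of [2]. The bounds proved in [2] concern these two algorithms, and we do not treat the variants with predictive selection.

**Phase 1:** While some arm is unplayed, MSMR-CUCB makes a *pass*. It takes a set $S$ of $m$ arms with the largest empirical means, which is presumed feasible. It plays $S$ once, and continues as long as

$$\hat\mu_i+\sqrt{c\ln n/T_i}>1\quad\text{for all }i\in S.\tag{3}$$

MSMR-UCB makes one such pass on each arm in turn.

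In both algorithms, *every round of Phase 1 either plays a new arm or satisfies (3), and there are at most $K$ passes.* This is immediate for MSMR-UCB. In MSMR-CUCB, a pass that omits an unplayed arm starts with $\hat\mu_i=1$ throughout $S$, which gives the first claim. When such a pass stops, one of these means has dropped below 1 permanently, which gives the second.

**Phase 2:** The algorithm repeatedly chooses a super arm $S$ maximizing $r_{\bar{\boldsymbol\mu}}(S)$ and plays it for a *block* of rounds. The *level* of the block is $\tau=\min_{i\in S}T_i$, evaluated at its start. Its length is $N\tau^\varepsilon$ or $MN\tau^\varepsilon$ according to an empirical test, and we round this length up. The parameters satisfy $N>0$, $M\ge1$ and $0<\varepsilon<1$.

Put $A=\max\{1,MN\}$. We use only the following properties of a Phase 2 block of length $z$:

$$r_{\bar{\boldsymbol\mu}}(S)\ge\alpha\,r_{\bar{\boldsymbol\mu}}(S_*),\qquad N\tau^\varepsilon\le z\le A\tau^\varepsilon+1.\tag{4}$$

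The final block is cut at the horizon and is exempt from the lower bound. Thus the empirical test plays no role, and $\alpha$-approximate maximization is also covered.

We regard each round of Phase 1 as a block of length one, with its level defined in the same way. It also satisfies $z\le A\tau^\varepsilon+1$.

## 5 THEORETICAL ANALYSIS

Let $\hat\mu_{i,s}$ be the mean of the first $s$ observations of arm $i$. Define the overestimation and underestimation events

$$O_i=\Big\{\exists s\le n:\ \hat\mu_{i,s}>\mu_i+\sqrt{\ln n/s}\Big\},$$

$$U_t=\Big\{\exists i\in S_*,\ \exists s<t:\ \hat\mu_{i,s}+\sqrt{c\ln t/s}<\mu_i\Big\}.$$

A block that plays $S$ from round $t$ is *clean* if neither $U_t$ nor any $O_i$ with $i\in S$ occurs.

**Lemma 5.1** *In either phase, a clean block of gap $d>0$ has level at most $h(d)$.*

Both bounds follow from this lemma by counting. Write

$$\zeta=\zeta(2-\varepsilon)=\sum_{t\ge1}t^{\varepsilon-2},\qquad\Phi(s)=\frac{s^{1-\varepsilon}}{N(1-\varepsilon)}+\varepsilon\ln s.$$

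**Theorem 5.2** *For both algorithms and every $n\ge2$,*

$$Reg(n)\le\sum_{i\in\mathcal B}\int_0^{\Delta^i_{\max}}\big(h_i(x)+A\,h_i(x)^\varepsilon+2A\zeta\big)\,dx.$$

**Theorem 5.3** *If exactly one super arm has gap zero, then for both algorithms and every $n\ge2$,*

$$C(n)\le5K+2\sum_{i\in\mathcal B}\Big(1+\Phi\big(h(\Delta^i_{\min})\big)\Big).$$

Together these give the main theorem of [2], with a smaller first term.

**Theorem 5.4** *If the optimal (super) arm is unique, both algorithms satisfy*

$$Reg(n)\le L(n)+\mathcal O(1),\qquad C(n)=\mathcal O\big((\log n)^{1-\varepsilon}\big),\qquad R(\lambda,n)\le\mathcal O\big(1+\lambda(\log n)^{1-\varepsilon}\big).$$

*The implied constants do not depend on $n$ or $\lambda$. In particular, $R(\lambda,n)\le\mathcal O((\log n)^\varepsilon+\lambda(\log n)^{1-\varepsilon})$, which is $\mathcal O(\lambda\sqrt{\log n})$ for $\varepsilon=1/2$ and fixed $\lambda>0$.*

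The improvement uses the slack between $h$ and $\ell$. As in [2], the comparison is with the classical upper bound for UCB or CUCB, and not with the actual regret of those algorithms.

The explicit formulas of [2] are not needed for Theorem 5.4, but they also follow.

**Corollary 5.5** *Let $MN\ge1$ and $D=(1-\varepsilon)(5\varepsilon A)^{\varepsilon/(1-\varepsilon)}$.*

*(a) MSMR-UCB satisfies*

$$Reg(n)\le\sum_{i\in\mathcal B}\Big(\frac{8\ln n}{\Delta_i}+MN(8\ln n)^\varepsilon\Delta_i^{1-2\varepsilon}+2MN\zeta\Delta_i\Big).$$

*(b) If $(6\ln n)^\varepsilon\ge D$, MSMR-CUCB satisfies*

$$Reg(n)\le L(n)+2KMN\zeta\Delta_{\max}+KMN\max_{S:\Delta(S)>0}\Delta(S)\,\ell(\Delta(S))^\varepsilon.$$

*(c) If exactly one super arm has gap zero, both algorithms satisfy*

$$C(n)\le4KMN\zeta+2\sum_{i\in\mathcal B}\ell(\Delta^i_{\min})^{1-\varepsilon}\frac{2^{\varepsilon/(1-\varepsilon)}}{N(1-\varepsilon)}+2|\mathcal B|.$$

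Part (a) is Theorem 5.2 of [2]. Part (c) implies Theorems 5.4 and 5.5 of [2] without their lower bound on $\ln n$. Part (b) is the formula in Theorem 5.3 of [2]. For the experimental parameters of that paper, $M=5$, $N=1$ and $\varepsilon=1/2$, our condition reads $n\ge673$.

## 6 EXAMPLES

The following examples explain the hypotheses and are not used in the proofs. The first three have $K=2$, $m=M=N=1$, $\varepsilon=1/2$ and constant outcomes. Rewards equal outcomes unless stated otherwise.

**Uniqueness.** Let both outcomes be $1/2$. Phase 1 ends with equal counts, and each subsequent pair of blocks plays both arms and restores equality. Blocks have length at most $\sqrt n+1$, so $C(n)=\Omega(\sqrt n)$. Hence uniqueness is needed, and [2] uses it implicitly in Appendix F. For a given $n$, a small enough change in one outcome only breaks ties, and with $\alpha=1/2$ both gaps remain zero. So a switching bound in terms of the $\alpha$-gaps needs a unique super arm of gap zero.

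**Initial Exploration.** Let $\boldsymbol\mu=(1,1/2)$, $r_{\boldsymbol u}(\{1\})=u_1/4$, $r_{\boldsymbol u}(\{2\})=u_2$ and $\alpha=\beta=1$. With $f(x)=x$, condition (1) holds and (2) fails. Phase 1 never leaves arm 1, so the regret is linear.

**Fallible Oracles.** The algorithms of [2] maximize exactly, and our bounds hold for them for every $\beta$. The maximization cannot be replaced by an oracle that succeeds only with probability $\beta$. Take outcomes $1/2$ and $0$, with $\alpha=1$ and $\beta=1/3$. Let each call independently return a maximizer with probability $1/3$, and arm 2 otherwise. With probability tending to one, arm 1 receives at most a fraction $1/3+o(1)$ of the Phase 2 blocks. Each complete block raises the square root of its arm's count by $1/2+o(1)$. Arm 1 therefore receives at most $(1/5+o(1))n$ rounds, and $Reg(n)\ge(1/15-o(1))n$.

**Short Horizons.** The step from Eq. 60 to Eq. 61 in [2] drops a sum that can be positive. Appendix G below shows that, under the assumptions of Section 3, the formula in Corollary 5.5(b) can fail when $N$ is large compared with $\ln n$. Theorem 5.2 remains valid in that range.

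## 7 CONCLUSION

The guarantees of MSMR follow from the fact that clean suboptimal blocks occupy disjoint intervals near the start of the sample counters. Measuring these intervals gives the regret, and counting them gives the switching cost. The argument applies to every Phase 2 rule that satisfies (4).

## REFERENCES

[1] R. Agrawal, M. V. Hegde, and D. Teneketzis. Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost. *IEEE Transactions on Automatic Control*, 33:899–906, 1988.

[2] Anonymous. MSMR: Bandit with minimal switching cost and minimal marginal regret. Manuscript under double-blind review.

[3] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[4] W. Chen, Y. Wang, and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. In *International Conference on Machine Learning*, pages 151–159, 2013.

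[5] W. Chen, Y. Wang, Y. Yuan, and Q. Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *Journal of Machine Learning Research*, 17(1):1746–1778, 2016.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[7] V. Krishnamurthy. Why most optimism bandit algorithms have the same regret analysis: A simple unifying theorem. arXiv:2512.18409, 2025.

[8] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[9] P. Perrault, E. Boursier, V. Perchet, and M. Valko. Statistical efficiency of Thompson sampling for combinatorial semi-bandits. In *Advances in Neural Information Processing Systems*, 2020.

[10] V. Srivastava, P. Reverdy, and N. E. Leonard. On optimal foraging and multi-armed bandits. In *51st Annual Allerton Conference on Communication, Control, and Computing*, 2013.

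## A PRELIMINARY KNOWLEDGE

**Fact A.1** *(Hoeffding [6]) If $Y$ is the average of $s$ i.i.d. variables in $[0,1]$ with mean $\mu$, then for $x\ge0$ each of $P(Y>\mu+x)$ and $P(Y<\mu-x)$ is at most $e^{-2sx^2}$.*

Each super arm is chosen before the outcomes of its round are drawn. The successive observations of a base arm are therefore i.i.d., and we extend them beyond the run by independent copies. Fact A.1 and a union bound give

$$P(O_i)\le n\cdot n^{-2}=1/n,\qquad P(U_t)\le mt\cdot t^{-2c}\le m/t^2.\tag{5}$$

The event $U_1$ is empty.

## B PROOF OF LEMMA 5.1

Let the block play $S$ at level $\tau$. We may assume $\tau\ge1$. Put $w=\sqrt{(2c+2)\ln n/\tau}$. For each $i\in S$, the event $O_i$ fails, so

$$\hat\mu_i+\sqrt{c\ln n/T_i}\le\mu_i+(1+\sqrt c)\sqrt{\ln n/\tau}\le\mu_i+w.$$

In Phase 1, the left side exceeds 1 by (3). Hence $1-\min_{i\in S}\mu_i\le w$, and (2) gives $d\le f(w)$.

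In Phase 2, the left side is at least $\bar\mu_i$. Also $\bar\mu_j\ge\mu_j$ for $j\in S_*$, because $U_t$ fails. By (1) and (4),

$$\alpha\,\mathrm{opt}\le\alpha\,r_{\bar{\boldsymbol\mu}}(S_*)\le r_{\bar{\boldsymbol\mu}}(S)\le r_{\boldsymbol\mu}(S)+f(w).$$

Thus $d\le f(w)$ in both phases, which is equivalent to $\tau\le h(d)$. ∎

## C PROOF OF REGRET

**Clean blocks.** Charge each clean block of positive gap to one of its base arms whose count equals its level. Fix $i\in\mathcal B$, and let the blocks charged to $i$ have levels $\tau_k$, lengths $z_k$ and gaps $d_k\in[\Delta^i_{\min},\Delta^i_{\max}]$.

Block $k$ raises $T_i$ from $\tau_k$ to $\tau_k+z_k$, so the intervals $[\tau_k,\tau_k+z_k)$ are disjoint. If $d_k\ge x$, Lemma 5.1 gives $\tau_k\le h_i(x)$. The interval then lies in $[0,\,h_i(x)+Ah_i(x)^\varepsilon+1)$. Therefore

$$\sum_kz_kd_k=\int_0^{\Delta^i_{\max}}\sum_{k:\,d_k\ge x}z_k\,dx\le\int_0^{\Delta^i_{\max}}\big(h_i(x)+Ah_i(x)^\varepsilon+1\big)\,dx.\tag{6}$$

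**Other blocks.** On $O_i$, the blocks containing $i$ cost at most $n\Delta^i_{\max}$ in total, and they cost nothing if $i\notin\mathcal B$. At most one block starts in round $t$, and its length is at most $2At^\varepsilon$. By (5), the expected cost of the blocks that are not clean is at most

$$\sum_{i\in\mathcal B}\Delta^i_{\max}+m\Delta_{\max}\sum_{t\ge2}2At^{\varepsilon-2}\le(2A\zeta-1)\sum_{i\in\mathcal B}\Delta^i_{\max}.\tag{7}$$

Here we used $A\ge1$ and $m\Delta_{\max}\le\sum_{i\in\mathcal B}\Delta^i_{\max}$. The latter holds because a super arm of largest gap has $m$ members. Summing (6) over $i$ and adding (7) proves Theorem 5.2. ∎

## D PROOF OF SWITCHING COST

At most $K$ switches occur at the ends of passes. Every other switch borders a Phase 2 block of positive gap, and each block borders at most two switches. By (5), the expected number of blocks that are not clean is at most $K+m\sum_{t\ge2}t^{-2}\le2K$. Hence

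$$C(n)\le5K+2\sum_{i\in\mathcal B}\mathbb E\,p_i,$$

where $p_i$ is the number of Phase 2 blocks charged to $i$.

By Lemma 5.1, the levels of these blocks lie in $[1,h(\Delta^i_{\min})]$. By (4), two consecutive levels $a<b$ satisfy $b-a\ge Na^\varepsilon$. With $y=(a/b)^\varepsilon$,

$$\Phi(b)-\Phi(a)=\int_a^b\frac{ds}{Ns^\varepsilon}+\varepsilon\ln\frac ba\ \ge\ \frac{b-a}{Nb^\varepsilon}-\ln y\ \ge\ y-\ln y\ \ge\ 1.$$

The function $\Phi$ is positive and increasing on $[1,\infty)$, so telescoping gives $p_i\le1+\Phi(h(\Delta^i_{\min}))$. This proves Theorem 5.3. ∎

## E PROOF OF MARGINAL LOSS

The maximum of $Ay^\varepsilon-y/5$ over $y\ge0$ is $AD$, where $D=(1-\varepsilon)(5\varepsilon A)^{\varepsilon/(1-\varepsilon)}$. Thus $h_i+Ah_i^\varepsilon\le\frac65h_i+AD\le\ell_i+AD$, and Theorem 5.2 gives

$$Reg(n)\le L(n)+KA(2\zeta+D)\Delta_{\max}.\tag{8}$$

Both algorithms maximize exactly, so (4) holds with $\alpha=1$, whatever value of $\alpha$ the empirical test uses. Since the optimum is unique, Theorem 5.3 applies with gaps measured from $\mathrm{opt}$. It gives $C(n)=\mathcal O((\log n)^{1-\varepsilon})$. As $Reg^{opt}(n)\ge L(n)$, Theorem 5.4 follows. ∎

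## F PROOF OF COROLLARY 5.5

Here $A=MN$. For (a), the integrand in Theorem 5.2 is constant in $x$, and $h_i\le8\ln n/\Delta_i^2$.

For (b), the maximum is at least $\Delta_{\max}(6\ln n)^\varepsilon\ge\Delta_{\max}D$, so (8) suffices. If there are no positive gaps, we read the maximum as zero and the claim is trivial.

For (c), note that $\zeta\ge\max\{1.6,\,1/(1-\varepsilon)\}$. Apply $\ln y\le y/e$ to both terms of $(1-\varepsilon)\ln s=\ln(s^{1-\varepsilon}/N)+\ln N$. This gives

$$\Phi(s)\le\Big(1+\frac\varepsilon e\Big)\frac{s^{1-\varepsilon}}{N(1-\varepsilon)}+\frac{A\zeta}{e}.$$

Substitute this into Theorem 5.3, and use $h\le\ell$, $1+\varepsilon/e\le2^{\varepsilon/(1-\varepsilon)}$ and $5+2A\zeta/e\le4A\zeta$. ∎

## G THE HORIZON CONDITION IN COROLLARY 5.5(b)

**Instance.** Take $K=20$, $m=2$, $\alpha=\beta=M=1$, $\varepsilon=1/2$ and $n=N^2$, and let the integer $N$ tend to infinity. Put

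$$s_1=\tfrac32\ln n,\qquad s_{k+1}=N\sqrt{s_k},\qquad\delta_k=\tfrac12\sqrt{\ln s_k/s_k}\quad(k\le18),\qquad\delta_{19}=0.$$

Then $s_k=N^{2-2^{2-k}+o(1)}$. Give arm $i$ the constant outcome $\mu_i=i\delta_1=o(1)$. Partition all pairs of arms into perfect matchings $P_1,\dots,P_{19}$, and for $\{i,j\}\in P_k$ set

$$r_{\boldsymbol u}(\{i,j\})=2-\delta_k+\min\{u_i-\mu_i,\ u_j-\mu_j,\ 2\delta_k\}.$$

Pairs in $P_k$ have gap $\delta_k$. For large $N$, conditions (1) and (2) hold with $f(x)=x$. The comparison bound of [2] also holds at the true means, since $|r_{\boldsymbol\mu}(S)-r_{\boldsymbol\mu}(S')|\le\delta_1\le\min_{i\in S}\max_{j\in S'}|\mu_i-\mu_j|$.

**Trajectory.** Phase 1 plays ten disjoint pairs and leaves every count at $(1+o(1))s_1$. Suppose that every count is $(1+o(1))s_k$ for some $k\le18$. The next ten blocks then play the ten pairs of $P_k$, for the following reasons.

- A pair of $P_k$ not yet played in this sweep has both bonuses at least $2\delta_k$, because $t\ge s_k$. Its optimistic reward is $2+\delta_k$.
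- A pair of $P_j$ with $j>k$ has optimistic reward at most $2+\delta_j<2+\delta_k$.
- Any other pair lies in some $P_j$ with $j\le k$ and has counts at least $(1+o(1))s_{j+1}$. Its bonuses are $o(\delta_j)$, so its optimistic reward is below 2.

Each of these blocks has length $(1+o(1))s_{k+1}$, which continues the induction. All 18 sweeps finish within $\mathcal O(s_{19})=o(n)$ rounds.

**Comparison.** A block of sweep $k$ costs $(\frac12+o(1))N\sqrt{\ln s_k}$, and $s_k\ge N$ for $k\ge2$. The 170 blocks of sweeps $2,\dots,18$ therefore give

$$Reg(n)\ge(85-o(1))\,N\sqrt{\ln N}.$$

In the formula of Corollary 5.5(b), the first term is at most $240\ln n/\delta_{18}=o(N)$, and the second is $\mathcal O(N)$. The third equals $20N\sqrt{12\ln N}<70N\sqrt{\ln N}$. The formula thus fails for large $N$. ∎
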